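# Sequential Feature Selection Beyond the $\sqrt n$ Sparsity Barrier for Ultra-High Dimensional Generalized Linear Models with Bounded Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies exact feature selection in a generalized linear model with $n$ observations, $p\ge n$ features, $s$ relevant features and a deterministic design. We assume bounded design entries, bounded linear predictors, sparse eigenvalues (at a large multiple of $s$) bounded away from zero and infinity, and $s\ln p\,\ln^5n=o(n)$. A randomized sequential procedure, tuned with these bounds and running in nearly linear time, selects exactly the relevant features once their coefficients exceed a constant times $\{(\ln p+\ln^3n)/n\}^{1/2}$. For $\ln p\ge\ln^3n$ this is the rate of the linear model, and it is optimal on every such design. Comparing likelihoods cannot achieve it. For $s\gg(n\ln p)^{1/2}$ we construct logistic models in this class, with much stronger signals, in which the extended BIC and even best subset selection with known $s$ fail.

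**Keywords** Bias correction, extended BIC, fixed design, generalized linear model, sequential screening, variable selection.

## 1 Introduction

When features far outnumber observations, the first task of a regression analysis is often to find the features that matter. In a generalized linear model (GLM), the responses $Y_1,\dots,Y_n$ are independent, with densities

$$\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=x_i^{\mathrm T}\beta, \tag{1}$$

with respect to a fixed measure. The $x_i\in\mathbb R^p$ are the rows of a deterministic design $X$. Write $\mu=b'$, $T_0=\{j:\beta_j\neq0\}$, $s=|T_0|$ and $\beta_{\min}=\min_{j\in T_0}|\beta_j|$.

Zhang, Wang, Zhang and Zhang [1] carried the sequential Lasso [2] over to (1). They expand the likelihood to second order at each step and stop by the extended BIC (EBIC) [3]. Their setting is a deterministic design with $\ln p=O(n^\kappa)$ and $s=O(n^c)$, $c<1$. Their consistency statement, however, assumes that a relevant feature outranks all irrelevant ones at every step. This leaves a basic question. Under conditions on the design and the coefficients alone, can so large a GLM be selected as well as a linear model?

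In the linear model, $\beta_{\min}\ge C(\ln p/n)^{1/2}$ suffices under sparse eigenvalue conditions [4, 5]. For GLMs one can threshold an estimator with small Euclidean error [6], but this needs $\beta_{\min}\ge C(s\ln p/n)^{1/2}$. With bounded linear predictors, that forces $s^2\ln p=O(n)$. Weaker signals are treated by Loh and Wainwright [7] and by Lee, Chae and Martin [8] under conditions of the form $s^3\ln p=O(n)$; see also [9, 10]. We know of no result that reaches the linear model rate on general deterministic designs when $s\gg(n\ln p)^{1/2}$.

We answer the question for designs with bounded entries and sparse eigenvalues bounded away from zero and infinity, when the linear predictors are bounded and $s\ln p\,\ln^5n=o(n)$. No irrepresentable condition is used.

1. A new sequential procedure recovers $T_0$ when $\beta_{\min}\ge C\{(\ln p+\ln^3n)/n\}^{1/2}$ (Theorem 3.4). If $\ln p\ge\ln^3n$, this rate is optimal on each such design (Theorem 3.5). For $\ln p\asymp n^\kappa$ and $s\asymp n^c$, every pair with $c+\kappa<1$ is covered. When $c+\kappa>1$, signals of this size are incompatible with the other assumptions.
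2. For $s\gg(n\ln p)^{1/2}$, likelihood criteria can fail in logistic regression although $\beta_{\min}$ has the larger order $\min\{s/n,s^{-1/2}\}$ (Theorem 4.1). For $s\ge n^{2/3}$, this is the largest order that the assumptions allow.
3. In contrast with the linear model, the bound on the design entries cannot simply be dropped (Proposition 4.2).

The obstacle is the bias of maximum likelihood with many parameters [11, 12]. For a given model or functional, such bias can be reduced by the jackknife [12] or by higher order expansions estimated from independent samples [13–16]. Here no small model containing $T_0$ is given, and the bias can hide a relevant feature from the screening step that would supply one. Correction and search therefore have to run together.

We replace each iterate of a thresholded gradient method by a triangular array, and apply $\mu$ as a matrix function. The mean of the array then follows a noiseless iteration exactly. Independent copies of the array choose the features and keep the expansion stable. Estimating powers by products of independent factors is the idea behind [13–16], and triangular matrices were used to compute such products by Kong and Valiant [17]. Thresholding at a multiple of the true sparsity follows Jain, Tewari and Kar [18].

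Section 2 describes the procedure, and Section 3 proves its properties. Section 4 contains the logistic examples, and Section 5 concludes.

## 2 Feature Screening Procedure

Assume that the family is nondegenerate and that $b$ is finite on $\mathbb R$, as in linear, logistic and Poisson regression. Then $\mu$ is analytic and $\mu'>0$. The inputs are the bounds $B,\kappa_-,\kappa_+$ of Section 3, a maximal model size $m$ and a threshold $\lambda$. Choose $L\ge1$ and $0<v\le1/(4B+1)$ such that

$$\mu'(z)\ge v,\qquad|\mu^{(j)}(z)|\le j!\,L^j\qquad(j\ge1,\ |z|\le B+1),$$

and put

$$\eta=\frac1{4L\kappa_+},\qquad\delta=\frac{\eta v\kappa_-}2,\qquad\gamma=1+\frac\delta4,\qquad K=\Big\lceil\frac{\ln n}{\ln\gamma}\Big\rceil .$$

Let $A$ be lower triangular, with diagonal entries $z_0,z_1,\dots$ in $[-B-1,B+1]$, and let $f$ be analytic near this interval. The matrix $f(A)$ is lower triangular with diagonal entries $f(z_t)$. For $r<t$ [19, Theorem 4.11],

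$$f(A)_{tr}=\sum_{j\ge1}\ \sum_{t=t_0>\dots>t_j=r}f[z_{t_0},\dots,z_{t_j}]\,A_{t_0t_1}\cdots A_{t_{j-1}t_j}. \tag{2}$$

The brackets denote divided differences, and we call $(t_0,\dots,t_j)$ a path with $j$ edges. By the mean value theorem, $|\mu[z_0,\dots,z_j]|\le L^j$ and $\mu[z_0,z_1]\ge v$.

**Proposition 2.1** (i) *Suppose that the diagonal of $A$ is nonrandom, that $Z_1,Z_2,\dots$ are independent, and that $A_{tr}$ is an integrable function of $Z_{r+1},\dots,Z_t$ for $r<t$. Then $E\mu(A)=\mu(EA)$.*

(ii) *For $|\theta|\le B$, let $\mu_\theta(z)=\mu[z,\theta]$. Then $\mu(A)\mathbf 1-\mu(\theta)\mathbf 1=\mu_\theta(A)(A\mathbf 1-\theta\mathbf 1)$.*

*Proof* The factors along a path in (2) depend on disjoint sets of the $Z$'s, which gives (i). For (ii), evaluate $\mu(z)-\mu(\theta)=\mu_\theta(z)(z-\theta)$ at $A$. ∎

An *array* is a family $V=(V_{tr})_{0\le r\le t}$ of vectors in $\mathbb R^p$. Its diagonal entries $c_t=V_{tt}$ are its *centers*. Observation $i$ is *clipped* in row $t$ if $|x_i^{\mathrm T}c_t|>B+1$. Let $\chi_t$ be the $n\times n$ diagonal indicator matrix of these observations.

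For each $i$, let $A_i$ be the lower triangular matrix with entries $x_i^{\mathrm T}V_{tr}$, except in the rows where $i$ is clipped. Such a row has $B\,\mathrm{sign}(x_i^{\mathrm T}c_t)$ on the diagonal and zeros elsewhere. Define $F_{tr},H_{tr}\in\mathbb R^n$ by

$$(F_{tr})_i=\mu(A_i)_{tr},\qquad(H_{tr})_i=x_i^{\mathrm T}V_{tr}-(A_i)_{tr}.$$

The row sums

$$\widehat\beta_t=\sum_{r\le t}V_{tr},\qquad\widehat\mu_t=\sum_{r\le t}F_{tr},\qquad\widehat h_t=\sum_{r\le t}H_{tr}$$

are the current coefficients, the fitted means, and a penalty that pulls back the clipped predictors. They depend only on rows $0,\dots,t$.

**Step 0 (Splitting)** Assign each observation independently to a set $I_0$ with probability $1/2$, or to one of the batches $I_{t\ell}$, $1\le t\le2K$, $1\le\ell\le2K+1$, each with probability $\pi=1/\{4K(2K+1)\}$. Block $t$ is $\bigcup_\ell I_{t\ell}$. For $t\le K$, let $P_t$ be the union of blocks $t,\dots,2K$, and let $\pi_t=(2K-t+1)/(4K)\ge1/4$. Define $p\times n$ matrices by

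$$G_0y=\frac2n\sum_{i\in I_0}x_iy_i,\qquad G_t^\ell y=\frac1{n\pi}\sum_{i\in I_{t\ell}}x_iy_i,\qquad Q_ty=\frac1{n\pi_t}\sum_{i\in P_t}x_iy_i .$$

Start $2K+1$ arrays at $V^\ell_{00}=0$, and put $S_0=\emptyset$. Repeat Steps 1–3 for $t=1,\dots,K$.

**Step 1 (Screening)** From array $2t-1$, compute

$$g_t=\widehat\beta^{\,2t-1}_{t-1}+\eta\big(G_0Y-Q_t\widehat\mu^{\,2t-1}_{t-1}-Q_t\widehat h^{\,2t-1}_{t-1}\big).$$

Let $S_t=\{j:|g_{tj}|>\lambda\}$. If this set has more than $m$ elements, keep the $m$ with the largest $|g_{tj}|$. Let $\Pi_t$ be the coordinate projection on $S_t$.

**Step 2 (Scoring)** For $\ell\ge2t-1$ and $r<t$, put

$$W^\ell_{tr}=V^\ell_{t-1,r}+\eta G_t^\ell\big(Y\,1\{r=t-1\}-F^\ell_{t-1,r}\big)-\eta Q_tH^\ell_{t-1,r}. \tag{3}$$

The sum over $r$ is the gradient step

$$U_t^\ell=\widehat\beta^\ell_{t-1}+\eta G_t^\ell(Y-\widehat\mu^\ell_{t-1})-\eta Q_t\widehat h^\ell_{t-1}.$$

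**Step 3 (Recentering)** For $\ell>2t$, append the row

$$V^\ell_{tr}=\Pi_t(W^\ell_{tr}-W^{2t}_{tr})\quad(r<t),\qquad V^\ell_{tt}=c_t=\Pi_tU_t^{2t}. \tag{4}$$

Thus $\widehat\beta_t^\ell=\Pi_tU_t^\ell$, and all arrays have the same centers. Arrays $2t-1$ and $2t$ are not used again.

**Output** Return $\widehat\beta=c_K$ and $\widehat T=\{j:|\widehat\beta_j|>\lambda\}$.

The last array is needed only in the proofs. Each $\mu(A_i)$ is the value at $A_i$ of an interpolating polynomial of degree at most $K$. The procedure therefore takes $np(\ln n)^{O(1)}$ arithmetic operations and evaluations of derivatives of $b$.

## 3 Theoretical Properties

Let $p\ge n$ and $1\le s\le m$, and let $\|\cdot\|$ denote the Euclidean or operator norm. We use the following conditions, in which $B,\kappa_-,\kappa_+$ are fixed positive constants.

**C1** $\max_i|x_i^{\mathrm T}\beta|\le B$.

**C2** $\kappa_-\|a\|^2\le\|Xa\|^2/n\le\kappa_+\|a\|^2$ for every $3m$-sparse $a$.

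**C3** $\max_{i,j}|x_{ij}|\le M$, where $M^2m\ln p\,\ln^5n=o(n)$.

Conditions C1 and C2 play the roles of C5 and C3 in [1], and $M$ may grow with $n$. They imply

$$s\beta_{\min}^2\le\|\beta\|^2\le B^2/\kappa_- . \tag{5}$$

So signals of order $(\ln p/n)^{1/2}$ exist only if $s\ln p=O(n)$. For fixed $M$ and $m\asymp s$, C3 is within a factor $\ln^5n$ of this limit.

Below, $n$ is large, $\mu^*=EY$, and constants $C,C_0,C_1,\dots$ depend only on $b,B,\kappa_\pm$. Condition C1 gives $E|Y_i|^j\le Cj!$. We use Bernstein's inequality in the following form [20]. If independent $\xi_i$ satisfy $\sum_iE|\xi_i|^j\le j!\,\alpha_1^2\alpha_2^{j-2}$ for all $j\ge2$, then

$$\Big\|\sum_i(\xi_i-E\xi_i)\Big\|_{L^q}\le C(\alpha_1\sqrt q+\alpha_2q),\qquad q\ge2. \tag{6}$$

For $0\le k\le2K$, let $\mathcal F_k$ be generated by:

- the set $I_0$ and its responses;
- blocks $1,\dots,\lfloor k/2\rfloor$, as sets;
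- the batches $I_{t\ell}$ with $t\le\lfloor k/2\rfloor$ and $\ell\le k$, and their responses.

Write $E_k=E(\cdot\mid\mathcal F_k)$. Then $Q_t$ is $\mathcal F_{2t-2}$-measurable, $S_t$ is $\mathcal F_{2t-1}$-measurable, and $W^{2t}_{tr}$ and $c_t$ are $\mathcal F_{2t}$-measurable.

Given $\mathcal F_k$, the observations remain independent. For $\ell>k$ and $t\le\lfloor k/2\rfloor+1$, the batches $I_{t\ell}$ are Bernoulli samples from known sets, which are disjoint for different $t$. These batches, with their responses, are therefore conditionally independent over $t$, and their joint law does not depend on $\ell$. Moreover,

$$E_kG_t^\ell=\begin{cases}\text{the average of }G_t^{\ell'}\text{ over }\ell'>k,&t\le\lfloor k/2\rfloor,\\ Q_t,&t=\lfloor k/2\rfloor+1.\end{cases} \tag{7}$$

By induction from (2)–(4), given $\mathcal F_k$, the vectors $V^\ell_{tr}$ and $F^\ell_{tr}$ with $r<t\le\lfloor k/2\rfloor$ depend only on batches $r+1,\dots,t$ of array $\ell$. The same holds for $W^\ell_{tr}$ with $t\le\lfloor k/2\rfloor+1$.

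Call $G=X^{\mathrm T}\mathrm{diag}(w)$, $w\ge0$, *regular at step $t$* if the matrices

$$GX,\qquad Q_tX,\qquad G(I-\chi_{t-1})X+Q_t\chi_{t-1}X$$

have quadratic forms in $[\kappa_-/2,2\kappa_+]$ on $3m$-sparse unit vectors. An average of regular matrices is regular. Put $\zeta_t=G_0Y-Q_t\mu^*$.

**Proposition 3.1** *Under* C1–C3, *with probability $1-O(K^2/n)$, for all $t\le K$ and all $\ell$, the matrices $G_t^\ell$ and $Q_t$ are regular at step $t$, and $\|\zeta_t\|_\infty\le C(\ln p/n)^{1/2}$.*

*Proof* Let $\|\Sigma\|_{(3m)}$ be the supremum of $|a^{\mathrm T}\Sigma a|$ over $3m$-sparse unit vectors. The Rudelson–Vershynin lemma [21], [22, Lemma 12.36] states that, for $n$ vectors $y_i\in[-M,M]^p$ and independent random signs $\epsilon_i$,

$$E\Big\|\sum_i\epsilon_iy_iy_i^{\mathrm T}\Big\|_{(3m)}\le CM(m\ln p\,\ln^3n)^{1/2}\Big\|\sum_iy_iy_i^{\mathrm T}\Big\|_{(3m)}^{1/2}.$$

Fix a set $J$ of observations. Let the $\omega_i$ be independent Bernoulli$(\alpha)$ variables with $\alpha\ge\pi$, and put

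$$Z=\Big\|\frac1{n\alpha}\sum_{i\in J}(\omega_i-\alpha)x_ix_i^{\mathrm T}\Big\|_{(3m)} .$$

Since $\pi\asymp\ln^{-2}n$, symmetrization, the lemma and C3 give $EZ\le o(1)(EZ+\kappa_+)^{1/2}$. Hence $EZ=o(1)$.

In each quadratic form, the summands are bounded by $\epsilon_n=3M^2m/(n\alpha)$, and their total variance is at most $\kappa_+\epsilon_n$. Talagrand's inequality [23] gives

$$P\big\{Z>2EZ+C(\sqrt{\epsilon_nx}+\epsilon_nx)\big\}\le e^{-x}.$$

With $x=\ln n$, we obtain $Z\le\kappa_-/10$ with probability at least $1-1/n$.

Apply this first with $\alpha=\pi_t$, to compare $Q_tX$ with $X^{\mathrm T}X/n$. Then apply it given $\mathcal F_{2t-2}$, with $\alpha=\pi/\pi_t$, taking for $J$ either $P_t$ or its part that is not clipped in row $t-1$. Since $\pi_t\ge1/4$, the other two matrices in the definition of regularity are within $4\kappa_-/10$ of $Q_tX$. A union bound proves regularity.

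Each coordinate of $\zeta_t$ is a centered sum to which (6) applies, with $\alpha_1=Cn^{-1/2}$ and $\alpha_2=CM/n$. Take $q=2\ln p$, and use Markov's inequality and a union bound. ∎

Call a pair $(D,D')$ of diagonal matrices *admissible at step $t$* if their entries lie in $[0,L]$, $D\ge v(I-\chi_{t-1})$ and $D'\ge v\chi_{t-1}$. If $G$ is regular at step $t$, the symmetric matrix $\Lambda=GDX+Q_tD'X$ then has $3m$-sparse eigenvalues in $[\delta/\eta,1/\eta]$. So, when the supports of $a$ and $a'$ have a union of size at most $3m$,

$$|a^{\mathrm T}(I-\eta\Lambda)a'|\le(1-\delta)\|a\|\|a'\|. \tag{8}$$

For such vectors and any diagonal $D''$, the Cauchy–Schwarz inequality gives

$$\eta\,|a^{\mathrm T}GD''Xa'|\le\|D''\|\|a\|\|a'\|. \tag{9}$$

Put

$$\tau=C_1(\ln^3n/n)^{1/2},\qquad\rho=M\sqrt m\,\tau,\qquad|a|_*=\max\Big\{\|a\|_\infty,\frac{\|Xa\|_\infty}{M\sqrt m}\Big\},$$

where $C_1$ is fixed in Proposition 3.3. Whatever its value, $\rho\to0$ by C3. An array is *flat* if every row satisfies

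$$\sum_{r<t}\gamma^{t-r}|V_{tr}|_*\le\tau .$$

**Proposition 3.2** *Assume* C1–C3. *Let a flat array have centers $c_0,\dots,c_{t-1}$, with row $r$ supported on $S_r$, and let $G$ be regular at step $t$. Then $U=\widehat\beta_{t-1}+\eta G(\mu^*-\widehat\mu_{t-1})-\eta Q_t\widehat h_{t-1}$ satisfies*

$$\|(U-\beta)_{S_t\cup T_0}\|\le\Big(1-\frac{7\delta}8\Big)\max_{r<t}\gamma^{r-t+1}\|\widehat\beta_r-\beta\| .$$

*Proof* Let $\Delta_r=\widehat\beta_r-\beta$. We first show that

$$(A_i\mathbf 1)_r-\theta_i=\omega_{ir}\,x_i^{\mathrm T}\Delta_r\qquad\text{with }0\le\omega_{ir}\le1 .$$

If $i$ is not clipped in row $r$, take $\omega_{ir}=1$. Otherwise suppose, by symmetry, that $x_i^{\mathrm T}c_r>B+1$. Flatness gives $x_i^{\mathrm T}\widehat\beta_r\ge B+1-\rho\ge B+1/2$. Hence

$$0\le\omega_{ir}=\frac{B-\theta_i}{x_i^{\mathrm T}\widehat\beta_r-\theta_i}\le\frac{4B}{4B+1}\le1-v .$$

Proposition 2.1(ii) now gives

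$$\widehat\mu_{t-1}-\mu^*=\sum_{r\le t-1}D_rX\Delta_r,\qquad\widehat h_{t-1}=D'X\Delta_{t-1},$$

where $D_r$ and $D'$ are diagonal, with entries $\mu_{\theta_i}(A_i)_{t-1,r}\,\omega_{ir}$ and $1-\omega_{i,t-1}$. The pair $(D_{t-1},D')$ is admissible.

A divided difference of $\mu_{\theta_i}$ of order $j$ is one of $\mu$ of order $j+1$. The weights $\gamma^{t-r}$ multiply along a path. Thus (2) and flatness yield

$$\sum_{r<t-1}\gamma^{t-1-r}\|D_r\|\le\sum_{j\ge1}L^{j+1}\rho^j\le\delta/8 .$$

With $\Lambda=GD_{t-1}X+Q_tD'X$, we have

$$U-\beta=(I-\eta\Lambda)\Delta_{t-1}-\eta\sum_{r<t-1}GD_rX\Delta_r .$$

Apply (8) and (9) with $a$ supported on $S_t\cup T_0$. ∎

Let $\overline V=E_{2K}V^{2K+1}$ and $\overline U_t=E_{2K}U_t^{2K+1}$. The next result shows that recentering keeps all arrays flat, whether or not the current model contains $T_0$.

**Proposition 3.3** *Under* C1–C3, *the constant $C_1$ can be chosen so that, with probability $1-O(K^2/n)$:*

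(i) *all arrays $V^\ell$, and the array $\overline V$, are flat;*

(ii) *$|g_{tj}-\overline U_{tj}|\le\tau+\eta\|\zeta_t\|_\infty$ for all $t\le K$ and $j\in T_0$.*

*Proof* Put $q=2\ln n$ and $\sigma=\{q/(n\pi)\}^{1/2}\le C(\ln^3n/n)^{1/2}$.

*Part 1: a conditional fluctuation bound.* Fix $t\le K$, $k\in\{2t-2,2t-1\}$ and $\ell>k$. In this part we omit $\ell$, and all expectations and $L^q$ norms are conditional on $\mathcal F_k$. Suppose that

(a) $\overline G_u=EG_u$ is regular at step $u$, for every $u\le t$;

(b) $\sum_{r<u}\gamma^{u-r}\big\||V_{ur}|_*\big\|_{L^q}\le\tau$, for every $u<t$.

Define

$$N(Z)=\sup_a\|a^{\mathrm T}(Z-EZ)\|_{L^q},\qquad\nu_u=\sum_{r<u}\gamma^{u-r}N(W_{ur}),$$

where $a$ ranges over $m$-sparse unit vectors. By (4), $N(V_{ur})\le N(W_{ur})$ for $u<t$. We claim that

$$\max_{u\le t}\nu_u\le C_2\sigma, \tag{10}$$

with $C_2$ independent of $C_1$.

For such $a$ we have $|x_i^{\mathrm T}a|\le M\sqrt m$ and $a^{\mathrm T}\overline G_uXa\le2\kappa_+$. Apply (6) with $\alpha_1=C(n\pi)^{-1/2}$ and $\alpha_2=CM\sqrt m/(n\pi)$. Since $M\sqrt m\,\sigma\to0$, we get

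$$N(G_uY)\le C\sigma,\qquad N(G_uy)\le C\sigma\|y\|_\infty\quad\text{for fixed }y. \tag{11}$$

The vector $F_{u-1,u-1}$ is fixed and bounded, and $c_{u-1}$ and $Q_uH_{u-1,u-1}$ are fixed. Hence $N(W_{u,u-1})\le C\sigma$.

For $r\le u-2$, use (2) to write $F_{u-1,r}=DXV_{u-1,r}+R_{u-1,r}$, where $R_{u-1,r}$ collects the paths with at least two edges. Also $H_{u-1,r}=\chi_{u-1}XV_{u-1,r}$. The pair $(D,\chi_{u-1})$ is fixed and admissible at step $u$. With $\Lambda=\overline G_uDX+Q_u\chi_{u-1}X$, equation (3) becomes

$$W_{ur}=(I-\eta\Lambda)V_{u-1,r}-\eta\overline G_uR_{u-1,r}-\eta(G_u-\overline G_u)F_{u-1,r}. \tag{12}$$

By (8), the first term contributes at most $(1-\delta)N(V_{u-1,r})$ to $N(W_{ur})$. Since $G_u$ is independent of $F_{u-1,r}$, (11) shows that the third term contributes at most $C\sigma\big\|\|F_{u-1,r}\|_\infty\big\|_{L^q}$.

For the second term, consider a path with $j\ge2$ edges, and let $V^{(1)},\dots,V^{(j)}$ be the array entries on its edges. They are independent. The path contributes the coordinatewise product of the vectors $Z_l=XV^{(l)}$ and a fixed vector bounded by $L^j$. Coordinatewise,

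$$\prod_lZ_l-E\prod_lZ_l=\sum_l\Big(\prod_{l'<l}EZ_{l'}\Big)(Z_l-EZ_l)\prod_{l'>l}Z_{l'} .$$

The $l$th summand, multiplied by the fixed vector, has the form $D''X(V^{(l)}-EV^{(l)})$, with $D''$ diagonal and independent of $V^{(l)}$. The vector $V^{(l)}$ is supported on a fixed set of size at most $m$. Conditioning on $D''$ and using (9), we bound the contribution of the path by

$$L^j\sum_{l}N(V^{(l)})\prod_{l'\ne l}\big\|\|Z_{l'}\|_\infty\big\|_{L^q}.$$

Multiply these bounds by $\gamma^{u-r}$, and sum over paths and over $r$. By (b), each edge that is measured in the maximum norm sums to at most $\rho$. Therefore

$$\nu_u\le\gamma\Big(1-\delta+\sum_{j\ge2}jL^j\rho^{j-1}\Big)\max_{u'<u}\nu_{u'}+C\sigma\sum_{j\ge0}(L\rho)^j .$$

Now $\gamma(1-\delta)\le1-3\delta/4$ and $\rho\to0$. So $\nu_u\le(1-\delta/2)\max_{u'<u}\nu_{u'}+2C\sigma$. As $\nu_0=0$, this proves (10). Fix $C_1$ so that $\tau\ge2e^2C_2\sigma$.

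*Part 2: recentering.* For $r<t$ and $\ell>2t$, consider the nonnegative martingale $E_k|V^\ell_{tr}|_*^q$, $2t-1\le k\le2K$, followed by $|V^\ell_{tr}|_*^q$ itself. It is integrable, since all entries are bounded by polynomials in the $|Y_i|$. By the maximal inequality, it exceeds $e^q$ times its initial value with probability at most $e^{-q}=n^{-2}$. Work on the event of Proposition 3.1, and suppose that none of these $O(K^3)$ martingales does so. Then (a) holds for every $t$, by (7).

We prove (b) by induction on $t$. It is empty for $t=1$. Suppose that it holds for $t$. Given $\mathcal F_{2t-1}$, the vectors $W^\ell_{tr}$ and $W^{2t}_{tr}$ have the same law, and hence the same mean. On vectors supported on $S_t$, the norm $|\cdot|_*$ is the maximum modulus of at most $2n$ linear forms. These are $m$-sparse, $\mathcal F_{2t-1}$-measurable and of norm at most one. So, with $N$ taken at $k=2t-1$,

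$$\big(E_{2t-1}|V^\ell_{tr}|_*^q\big)^{1/q}\le2(2n)^{1/q}N(W_{tr})\le2eN(W_{tr}).$$

By (10), for every $k\ge2t-1$,

$$\sum_{r<t}\gamma^{t-r}\big(E_k|V^\ell_{tr}|_*^q\big)^{1/q}\le2e^2C_2\sigma\le\tau .$$

This completes the induction. The same bound holds for the entries themselves, and by Jensen's inequality for $\overline V$. This proves (i).

*Part 3: screening.* Given $\mathcal F_{2t-1}$, array $2t-1$ is known, while its batch $t$ is a fresh sample from $P_t$. Hence

$$g_t-\eta\zeta_t=E_{2t-1}U_t^{2t-1}=\widehat\beta^{\,2t-1}_{t-1}+\eta Q_t\big(\mu^*-\widehat\mu^{\,2t-1}_{t-1}-\widehat h^{\,2t-1}_{t-1}\big). \tag{13}$$

Given $\mathcal F_{2t-2}$, the vectors $U_t^{2t-1}$ and $U_t^{2K+1}$ have a common mean $U_t^\circ$. By (10) and Jensen's inequality, both $(g_t-\eta\zeta_t)_j$ and $\overline U_{tj}$ are within $C_2\sigma$ of $U^\circ_{tj}$ in conditional $L^q$ norm. Each deviation exceeds $e$ times its conditional norm with probability at most $n^{-2}$. A union bound over $t$ and $j\in T_0$ proves (ii). ∎

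**Theorem 3.4** (Selection consistency) *There is $C_0=C_0(b,B,\kappa_-,\kappa_+)$ with the following property. Assume* C1–C3, *with*

$$m\ge C_0s,\qquad\lambda\ge C_0\{(\ln p+\ln^3n)/n\}^{1/2}.$$

*Let $T_w=\{j:0<|\beta_j|<C_0\lambda\}$. Then, with probability $1-O(\ln^2n/n)$,*

$$\|\widehat\beta-\beta\|_\infty\le C\big\{(\ln^3n/n)^{1/2}+\|\beta_{T_w}\|\big\}. \tag{14}$$

*If $\beta_{\min}\ge C_0\lambda$, then on the same event $\widehat T=T_0$, and the selected coefficients have the correct signs.*

*Proof* Work on the events of Propositions 3.1 and 3.3. Take $C_0\ge1024/\delta^2$ so large that, for all $t$,

$$2\tau+\eta\|\zeta_t\|_\infty\le\lambda/5. \tag{15}$$

Let $\overline\beta_t,\overline\mu_t,\overline h_t$ be the row sums computed from the array $\overline V$, and put

$$\varepsilon_t=\max_{r\le t}\gamma^{r-t}\|\overline\beta_r-\beta\| .$$

Given $\mathcal F_{2K}$, the matrices $G_t^{2K+1}$ are known, and the responses in their batches keep their original laws. Proposition 2.1(i) gives $E_{2K}\widehat\mu_t^{\,2K+1}=\overline\mu_t$. Therefore the mean array obeys the noiseless recursion

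$$\overline U_t=\overline\beta_{t-1}+\eta G_t^{2K+1}(\mu^*-\overline\mu_{t-1})-\eta Q_t\overline h_{t-1},\qquad\overline\beta_t=\Pi_t\overline U_t .$$

By Proposition 3.2,

$$\|(\overline U_t-\beta)_{S_t\cup T_0}\|\le(1-7\delta/8)\,\varepsilon_{t-1}. \tag{16}$$

Let $O=T_0\setminus(S_t\cup T_w)$ be the set of omitted strong features. We show that

$$\|(\overline U_t)_O\|\le\delta\varepsilon_{t-1}/8. \tag{17}$$

Suppose first that at most $m$ coordinates of $g_t$ exceed $\lambda$ in modulus. For $j\in O$, Proposition 3.3(ii) gives $|\overline U_{tj}|\le2\lambda$. Hence $|\overline U_{tj}-\beta_j|\ge(C_0-2)\lambda\ge16\lambda/\delta$. So $|\overline U_{tj}|\le(\delta/8)|\overline U_{tj}-\beta_j|$, and (16) gives (17).

Otherwise $|S_t|=m$ and $\lambda'=\min_{j\in S_t}|g_{tj}|>\lambda$. Now $|\overline U_{tj}|\le2\lambda'$ for $j\in O$. By flatness, for $r<t$ both $\widehat\beta_r^{\,2t-1}$ and $\overline\beta_r$ are within $\sqrt m\,\tau$ of $c_r$. Apply Proposition 3.2 to (13), with $G=Q_t$, and use (15):

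$$\sqrt{m/2}\,\lambda'\le\|(g_t-\beta)_{S_t\setminus T_0}\|\le\varepsilon_{t-1}+\sqrt m\,(2\tau+\eta\|\zeta_t\|_\infty)\le\varepsilon_{t-1}+\sqrt m\,\lambda'/5 .$$

Thus $\lambda'\le2\varepsilon_{t-1}/\sqrt m$ and $\|(\overline U_t)_O\|\le4(s/m)^{1/2}\varepsilon_{t-1}$. This again gives (17).

Since

$$\overline\beta_t-\beta=(\overline U_t-\beta)_{S_t\cup O}-(\overline U_t)_O-\beta_{T_w\setminus S_t},$$

we obtain $\|\overline\beta_t-\beta\|\le(1-3\delta/4)\varepsilon_{t-1}+\|\beta_{T_w}\|$. Hence $\varepsilon_t\le\gamma^{-1}\varepsilon_{t-1}+\|\beta_{T_w}\|$. By (5) and the choice of $K$,

$$\varepsilon_K\le C/n+8\|\beta_{T_w}\|/\delta .$$

Flatness gives $\|c_K-\overline\beta_K\|_\infty\le\tau$, which proves (14). If $T_w$ is empty, then $\|\widehat\beta-\beta\|_\infty\le2\tau\le\lambda/5$, and the last statement follows. ∎

When there are no weak coefficients, the bound (14) contains neither $s$ nor $p$. The number of features enters only through the signal strength needed to be selected. That cost is unavoidable, by the usual Fano argument.

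**Theorem 3.5** *There is $c=c(b,B,\kappa_+)>0$ with the following property for large $n$. On any design satisfying* C2 *and* C3, *every selector errs with probability at least $1/2$ at some $\beta$ that satisfies* C1 *and has exactly $s$ nonzero coordinates, each of modulus $\alpha=c(\ln p/n)^{1/2}$.*

*Proof* By Hoeffding's inequality for random signs, there is a vector $\beta^0$, with entries $\pm\alpha$ in its first $s-1$ coordinates and zeros elsewhere, such that

$$\|X\beta^0\|_\infty\le M\alpha\{2s\ln(4n)\}^{1/2}=o(1).$$

The vectors $\beta^0+\alpha e_j$, $s\le j\le p$, therefore satisfy C1, and they have at least $p/2$ distinct supports. The Kullback–Leibler divergence of each of their laws from that of $\beta^0$ is at most $L\kappa_+n\alpha^2/2=L\kappa_+c^2\ln p/2$. Fano's inequality gives the result for small $c$. ∎

## 4 Comparison Study in Logistic Regression

We compare the procedure with likelihood-based selection through explicit examples. Here $\mu(z)=1/(1+e^{-z})$, and $X_j$ is the $j$th column of $X$.

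Each example specifies at most $m$ orthogonal columns, forming a matrix $X^0$, with squared norms between $0.4n$ and $1.3n$. The other columns are filled with independent random signs. For any matrix $R$ made of $3m$ of these, a net argument [24, Chapter 4] bounds $\|R^{\mathrm T}R/n-I\|$ and $\|R^{\mathrm T}X^0\|/n$ by $C(m\ln p/n)^{1/2}$, except with probability $p^{-4m}$. If $m\ln p=o(n)$, a union bound gives a realization satisfying C2 with $\kappa_-=1/4$ and $\kappa_+=2$. We fix such a realization.

### 4.1 Likelihood-Based Selection

Let $\mathcal L(T)$ be the supremum of the log-likelihood over the model $T$.

**Theorem 4.1** *Let $s=d+1$, where $d$ is a power of $4$. Suppose that $p\ge n$, $s/(n\ln p)^{1/2}\to\infty$, $m>s$ and $m\ln p\,\ln^5n=o(n)$. There are an absolute constant $c>0$ and a design satisfying* C2 *and* C3, *with $M=2$, for which the following hold. In both parts, $\beta$ satisfies* C1 *with $B=2$, $|T_0|=s$, and $\beta_{\min}\ge c\min\{s/n,s^{-1/2}\}$.*

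(i) *For some $\beta$, $j\in T_0$ and $j'\notin T_0$, with probability tending to one,*

$$\mathcal L(T_0\cup\{j'\})\ge\mathcal L\big((T_0\setminus\{j\})\cup\{j'\}\big)\ge\mathcal L(T_0)+cs^2/n .$$

(ii) *For some $\beta$ and $j\in T_0$, the score $X_j^{\mathrm T}(Y-\widetilde\mu)$ is $O_P(\sqrt n)$, where $\widetilde\mu$ is the maximum likelihood fit of the model $T_0\setminus\{j\}$.*

*Proof* Let $\mathsf H$ be the Kronecker power of order $d$ of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathrm T}-2I$. Its entries are $\pm1$, $\mathsf H^{\mathrm T}\mathsf H=dI$ and $\mathsf H\mathbf 1=\sqrt d\,\mathbf 1$. Form $d$ groups of observations, each with two cells of size $N=\lfloor n/(4d)\rfloor$.

- For $j\le d$, column $j$ equals $\mathsf H_{gj}$ on the first cell of group $g$ and $2\mathsf H_{gj}$ on its second cell.
- Column $d+1$ equals $2$ on first cells and $-1$ on second cells.
- These columns vanish on the $n'=n-2dN$ remaining observations, and column $d+2$ is the indicator of those observations.

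The columns are orthogonal and have the required norms. Set $\beta_j=d^{-1/2}$ on $T=\{1,\dots,d\}$. This contributes $1$ and $2$ to the linear predictors of the two cells.

The model $T$ gives each group a free parameter $a$, with predictors $a$ and $2a$. Let $\overline Y_1,\overline Y_2$ be the cell means of a group, and put

$$Z=\overline Y_1+2\overline Y_2,\qquad\varphi(a)=\mu(a)+2\mu(2a),\qquad\psi=\mu\circ\varphi^{-1},$$

with $\psi$ extended continuously to $[0,3]$. The fitted parameter is $\varphi^{-1}(Z)$. It is finite in all groups with probability tending to one, since $N/\ln n\to\infty$.

The residual sums $R_1,R_2$ of the two cells satisfy $R_1+2R_2=0$, with $R_1=N\{\overline Y_1-\psi(Z)\}$. So the score $\Gamma$ of column $d+1$ at this fit is a sum of $d$ independent copies of $2R_1-R_2=5R_1/2$. We have

$$\psi'(\varphi(a))=\frac1{1+4\mu'(2a)/\mu'(a)}\in(0,1),$$

and hence $\mathrm{Var}\,\Gamma=O(dN)=O(n)$. The logarithmic derivative of $\mu'(2a)/\mu'(a)$ is $\tanh(a/2)-2\tanh a$, which is negative at $a=1$. Thus $\psi''(\varphi(1))>0$.

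Let $\beta_{d+1}=u/N$, with $u$ in a bounded set. Expand $\psi$ to second order at $EZ$. Since $E|Z-EZ|^3=O(N^{-3/2})$ and $N\,\mathrm{Var}Z\to\varphi'(1)$, uniformly in $u$,

$$ER_1=c_2u-c_1+o(1). \tag{18}$$

Here $c_1=\psi''(\varphi(1))\varphi'(1)/2>0$ and, writing $\psi_1=\psi'(\varphi(1))$,

$$c_2=2(1-\psi_1)\mu'(1)+2\psi_1\mu'(2)>0 .$$

For (i), take $\beta_{d+1}=0$ and $\beta_{d+2}=c_3d/n$, where $c_3=5c_1/2$. Since $d/\sqrt n\to\infty$, (18) gives $\Gamma=-(1+o_P(1))c_3d$. As $\mu'\le1/4$ and $\|X_{d+1}\|^2\le5n/4$,

$$\mathcal L(T\cup\{d+1\})-\mathcal L(T)\ge\max_a\Big(a\Gamma-\frac{a^2\|X_{d+1}\|^2}8\Big)\ge\frac{\Gamma^2}n=(1+o_P(1))\frac{c_3^2d^2}n .$$

Let $\overline Y$ be the mean of the remaining $n'$ responses. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathcal L(T\cup\{d+2\})-\mathcal L(T)\le4n'(\overline Y-1/2)^2\le(1+o_P(1))\frac{c_3^2d^2}{4n}.$$

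This proves (i), with $j=d+2$ and $j'=d+1$.

For (ii), take $\beta_{d+2}=0$. By (18) and continuity, some $u=c_1/c_2+o(1)$ makes $ER_1=0$. Then $\beta_{d+1}\asymp s/n$ and $\Gamma=O_P(\sqrt n)$. ∎

By (i), $T_0$ is not chosen by any criterion that ranks models of equal size by their likelihood. This includes best subset selection with $s$ known. One more feature raises the EBIC penalty by $O(\ln p)=o(s^2/n)$, so $T_0$ is not even a local minimum of EBIC.

By (ii), a relevant feature can have a score of the order of pure noise after all the other relevant features have been fitted. If $\ln p\ge\ln^3n$ and $m\ge C_0s$, the procedure of Section 2, with the smallest $\lambda$ allowed in Theorem 3.4, selects $T_0$ in both examples.

### 4.2 Designs with Large Entries

**Proposition 4.2** *Let $d\to\infty$ be a multiple of $3$, with $p\ge n$, $m>d$ and $m\ln p=o(n)$. There are an absolute constant $c>0$ and a design satisfying* C2 *on which no selector is uniformly consistent over the vectors $\beta$ with*

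$$\|X\beta\|_\infty\le2,\qquad|T_0|\le d+1,\qquad\beta_{\min}\ge c\min\{(d/n)^{1/2},d^{-1/2}\}.$$

*Proof* Let $\mathbf 1_d$ be the indicator of the first $d$ observations. Take the orthogonal columns

$$X_j=\sqrt n\Big(e_j-\frac{\mathbf 1_d}d\Big)+\Big\{\frac n{d(n-d)}\Big\}^{1/2}(\mathbf 1-\mathbf 1_d)\quad(j\le d),\qquad X_{d+1}=\Big(\frac nd\Big)^{1/2}\mathbf 1_d,$$

each of squared norm $n$. Let $\theta_i=1$ for $i>d$, and let $\theta_1,\dots,\theta_d\in[-2,2]$ have average $\overline\theta$. Then $\theta=X\beta$, with $\beta_j=(1+o(1))d^{-1/2}$ for $j\le d$ and $\beta_{d+1}=(d/n)^{1/2}\overline\theta$.

Under the first hypothesis, $\theta_1,\dots,\theta_d$ is a uniformly random arrangement of $2d/3$ copies of $-1$ and $d/3$ copies of $2$, so that $\beta_{d+1}=0$. Under the second, all of them equal $\mu^{-1}\{2\mu(-1)/3+\mu(2)/3\}$, which is not zero.

Under both hypotheses, $Y_1,\dots,Y_d$ are exchangeable, and the other responses are independent of them and have the same law. The total variation distance between the two laws is thus that between the laws of $Y_1+\dots+Y_d$. These sums have the same mean. By the local central limit theorem, the distance tends to that between two nondegenerate centered normal laws, which is less than one. So no test between the hypotheses is consistent. ∎

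For $\ln p\ll d\ll n/\ln p$, these signals are of larger order than $(\ln p/n)^{1/2}$. Conditions C1 and C2 alone therefore do not give the linear model rate.

## 5 Summary and Conclusions

Under C1–C3, with $m$ a large multiple of $s$ and $\ln p\ge\ln^3n$, exact selection in a fixed-design GLM needs the same order of signal strength as in a linear model. It can be done in nearly linear time. Beyond $s\asymp(n\ln p)^{1/2}$, the second order expansion of the likelihood leaves a bias that can defeat both screening and stopping. Triangular arrays remove this bias while the model is still being sought.

Some restrictions remain. For polynomially growing $p$, our signal condition exceeds the lower bound by a factor of order $\ln n$. The procedure needs the bounds $B$ and $\kappa_\pm$ and an upper bound on $s$, and unbounded linear predictors are not covered. Its constants and its number of batches are large, and we make no claim about its performance at moderate sample sizes.

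## References

[1] Zhang J, Wang H, Zhang R, and Zhang J, Sequential feature screening for generalized linear models with sparse ultra-high dimensional data, *Journal of Systems Science and Complexity*, 2020, **33**: 510–526.

[2] Luo S and Chen Z, Sequential Lasso cum EBIC for feature selection with ultra-high dimensional feature space, *Journal of the American Statistical Association*, 2014, **109**: 1229–1240.

[3] Chen J and Chen Z, Extended BIC for small-$n$-large-$P$ sparse GLM, *Statistica Sinica*, 2012, **22**: 555–574.

[4] Zhang C H, Nearly unbiased variable selection under minimax concave penalty, *The Annals of Statistics*, 2010, **38**: 894–942.

[5] Zhang T, Adaptive forward-backward greedy algorithm for learning sparse representations, *IEEE Transactions on Information Theory*, 2011, **57**: 4689–4708.

[6] Negahban S, Ravikumar P, Wainwright M J, and Yu B, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statistical Science*, 2012, **27**: 538–557.

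[7] Loh P L and Wainwright M J, Support recovery without incoherence: A case for nonconvex regularization, *The Annals of Statistics*, 2017, **45**: 2455–2482.

[8] Lee J, Chae M, and Martin R, Advances in Bayesian model selection consistency for high-dimensional generalized linear models, arXiv:2408.04359.

[9] Fan J and Lv J, Nonconcave penalized likelihood with NP-dimensionality, *IEEE Transactions on Information Theory*, 2011, **57**: 5467–5484.

[10] Li H and Lu X, Bernstein-von Mises theorem for sparse generalized linear models, arXiv:2605.27137.

[11] Portnoy S, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, *The Annals of Statistics*, 1988, **16**: 356–366.

[12] Lin L, Su F, Mou W, Ding P, and Wainwright M J, When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

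[13] Robins J, Li L, Tchetgen E, and van der Vaart A, Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, 2008, **2**: 335–421.

[14] Koltchinskii V and Li M, Functional estimation in high-dimensional and infinite-dimensional models, arXiv preprint, 2023.

[15] Bonhomme S, Jochmans K, and Weidner M, A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

[16] Chang W and Kuchibhotla A K, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

[17] Kong W and Valiant G, Spectrum estimation from samples, *The Annals of Statistics*, 2017, **45**: 2218–2247.

[18] Jain P, Tewari A, and Kar P, On iterative hard thresholding methods for high-dimensional M-estimation, *Advances in Neural Information Processing Systems*, 2014, **27**.

[19] Higham N J, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

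[20] Boucheron S, Lugosi G, and Massart P, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[21] Rudelson M and Vershynin R, On sparse reconstruction from Fourier and Gaussian measurements, *Communications on Pure and Applied Mathematics*, 2008, **61**: 1025–1045.

[22] Foucart S and Rauhut H, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[23] Massart P, About the constants in Talagrand's concentration inequalities for empirical processes, *The Annals of Probability*, 2000, **28**: 863–884.

[24] Vershynin R, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
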